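\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Proof of the Random Weighting Approximation to Posterior Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.92\textwidth}
\noindent\textbf{Abstract} A posterior distribution can be simulated approximately by putting Dirichlet weights on the scores and applying a cubic transformation. Zhou (2012) showed that the error is $o(n^{-1/2})$ almost surely. We give a short, self-contained proof. The cubic is used as a change of variable in the posterior density, after which one elementary inequality for the exponential function handles both the posterior and the weighted statistic. No Edgeworth or posterior expansion is quoted, and the error is shown to be $O(n^{-2/3})$.\\
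\textbf{Keywords} posterior distribution; random weighting; Dirichlet distribution; Laplace's method.\\
\textbf{Mathematics Subject Classification (2020)} Primary 62E20; Secondary 62F15.
\end{minipage}
\end{center}

\section{Introduction}

Bayesian inference rests on posterior probabilities, and these are seldom available in closed form. The classical remedy is an expansion by Laplace's method, see Johnson (1970) and Ghosh et al.\ (1982). Another is simulation by random weighting, which goes back to Zheng (1987). For the second-order accuracy of Dirichlet $D(4,\dots,4)$ weights in the case of a sample mean, see Tu and Zheng (1987) and Weng (1989).

Consider an i.i.d.\ sample of size $n$ from a regular one-parameter family, and write $F_n$ for the standardized posterior c.d.f. Zhou (2012) constructed a randomly weighted sum of scores $T_n$ and an increasing cubic $\omega_n$, and proved that the conditional c.d.f.\ of $\omega_n(T_n)$ is uniformly within $o(n^{-1/2})$ of $F_n$. That proof, the only one we know, draws on four outside results:
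\begin{itemize}
\item the posterior expansion of Ghosh et al.\ (1982);
\item the non-uniform Edgeworth bound of Bai and Zhao (1985), whose three remainder terms must then be estimated;
\item a lemma of Tu and Zheng (1987), which undoes a nonlinear standardization;
\item an expansion of $\omega_n^{-1}$ after Yao (1988), which is inserted in the Edgeworth expansion and examined on three ranges.
\end{itemize}

In this paper we dispense with all four. Instead of expanding $\omega_n^{-1}$, we substitute $y=\omega_n(x)$ in the posterior density. The terms due to the prior and to the third derivative of the likelihood then cancel. If $r_n$ is the skewness coefficient defined in Section 2, the new density and the characteristic function of a gamma sum representing $T_n$ are, up to normalization and small remainders,
\[
\exp\Big\{-\frac{x^2}{2}+\frac{r_n}{6}(x^3-3x)\Big\}
\qquad\text{and}\qquad
\exp\Big\{-\frac{t^2}{2}+\frac{r_n}{6}(it)^3\Big\}.
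\]
Linearized in $r_n$, these form a Fourier pair, and the theorem follows. We leave the gamma sum unstandardized, so there is no standardization to undo. Its characteristic function is estimated at all frequencies at once, so there is no truncation, smoothing or Cram\'er condition.

The ingredients are classical. The reduction to a gamma sum is the one in Zhou (2012). The likelihood is localized as in Wald (1949) and expanded as in Johnson (1970). Data-dependent changes of variable in a posterior appear, for instance, in Weng and Woodroofe (2000), and monotone cubics of the present form in Hall (1992). Explicit product formulas and their polynomial decay were used for uniform weights on the simplex by Webb (1996) and by Rzeszut and Wojciechowski (2025), the latter obtaining a first-order normal approximation.

Section 2 states the conditions and the theorems, and Section 3 contains some remarks. All proofs are in the Appendix.

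\section{Conditions and the Main Results}

Under $P_\theta$, the observations $X_1,X_2,\dots$ are i.i.d.\ with density $f(x,\theta)$ relative to a $\sigma$-finite measure $\mu$, and $\theta$ ranges over an open interval $\Theta$. The prior density $\nu$ is positive on $(a_0,b_0)$ and zero elsewhere, where $c<a_0<b_0<d$ and $[c,d]\subset\Theta$. Put $\ell=\log f$. Derivatives of $f$ and $\ell$ are taken in the parameter. We assume the following.

\medskip
A1. $f(\cdot,\theta)$ is measurable for $\theta\in[c,d]$.

A2. Distinct points of $[c,d]$ give distinct distributions.

A3. $f(x,\cdot)\in C^4[c,d]$ for every $x$.

A4. Each $\theta\in(c,d)$ has a neighborhood $U$, on which $\ell(x,\cdot)$ is finite, and a function $M$ with $E_\theta M(X_1)^3<\infty$, such that
\begin{align*}
&\sup_{s\in U}E_s|\ell^{(i)}(X_1,s)|^3<\infty, && i=0,\dots,4,\\
&|\ell^{(i)}(x,s)-\ell^{(i)}(x,\theta)|\le|s-\theta|M(x), && s\in U,\quad i=1,\dots,4.
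\end{align*}
Moreover $I(\theta)=-E_\theta\ell''(X_1,\theta)>0$, and every point of $[c,d]$ has a neighborhood $N$ in $[c,d]$ with $E_\theta[\sup_{s\in N}\ell(X_1,s)]^+<\infty$.

A5. $\nu\in C^2[a_0,b_0]$.
\medskip

These are the conditions of Zhou (2012), except that A4 retains only what we use. The original A4 asks for moments of order above four for $\ell^{(i)}$ and above three for Lipschitz constants $M_{i\theta}$. It implies ours with $M=\sum_iM_{i\theta}$.

Let $L_n(\theta)=n^{-1}\sum_{j=1}^n\ell(X_j,\theta)$. The maximum likelihood estimator $\hat\theta_n$ is a measurable maximizer of $L_n$ on $[c,d]$, the set to which the conditions refer. (A strongly consistent maximizer on $\Theta$ is eventually of this kind.) Put $b^2=-L_n''(\hat\theta_n)$ with $b>0$, and
\[
F_n(y)=P\{\sqrt n\,b(\theta-\hat\theta_n)\le y\mid X_1,\dots,X_n\}.
\]
From the scores $\alpha_j=\ell'(X_j,\hat\theta_n)$ and their mean $\bar\alpha$, form
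\[
u_j=\frac{\alpha_j-\bar\alpha}{\{\sum_{l=1}^n(\alpha_l-\bar\alpha)^2\}^{1/2}},
\qquad r_n=\sum_{j=1}^nu_j^3,
\]
so that $\sum u_j=0$ and $\sum u_j^2=1$. Take $(V_1,\dots,V_n)\sim D(4,\dots,4)$ independently of the sample, and let $P^\star$ denote probability given the sample. The weighted statistic, written $H_n/\bar H_n$ by Zhou, and its c.d.f.\ are
\[
T_n=\sqrt{n(4n+1)}\sum_{j=1}^nu_jV_j,\qquad k_n(y)=P^\star\{T_n\le y\}.
\]
With $A_n=L_n'''(\hat\theta_n)/(6b^3)$ and $B_n=\nu'(\hat\theta_n)/\{b\,\nu(\hat\theta_n)\}$, set
\begin{equation}\label{beta}
\beta_n=-2A_n-B_n-\frac{\sqrt n\,r_n}{6},\qquad
\beta_n'=-A_n+\frac{\sqrt n\,r_n}{6}.
\end{equation}
Zhou's cubic is
\begin{equation}\label{omega}
\omega_n(x)=z-\frac{\beta_n'}{\sqrt n}z^2+\frac{(\beta_n')^2}{3n}z^3,
\qquad z=x-\frac{\beta_n}{\sqrt n},
\end{equation}
and the approximation to $F_n$ is $F_n^\star(y)=P^\star\{\omega_n(T_n)\le y\}$. Since $\omega_n'(x)=(1-\beta_n'z/\sqrt n)^2$, the map $\omega_n$ is an increasing bijection of $\mathbb R$. Lemma \ref{lem} below shows that all these quantities are well defined for large $n$.

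Finally, with $\Phi$ and $\phi$ the standard normal c.d.f.\ and density, let
\[
G_n(x)=\Phi(x)-\frac{r_n}{6}(x^2-1)\phi(x).
\]
Its derivative and the Fourier transform $\gamma_n(t)=\int e^{itx}G_n'(x)\,dx$ are
\begin{equation}\label{pair}
G_n'(x)=\phi(x)\Big\{1+\frac{r_n}{6}(x^3-3x)\Big\},\qquad
\gamma_n(t)=e^{-t^2/2}\Big\{1+\frac{r_n}{6}(it)^3\Big\}.
\end{equation}

In the theorems, ``a.s.'' means $P_{\theta_0}$-almost surely for every $\theta_0\in(a_0,b_0)$. By integration against $\nu$, they also hold almost surely under the marginal law of the sample sequence.

\begin{theorem}\label{post}
If A1 to A5 hold, then
\[
\sup_x|F_n(\omega_n(x))-G_n(x)|=O(n^{-1})\qquad\text{a.s.}
\]
\end{theorem}

\begin{theorem}\label{weight}
If A1 to A5 hold, then
\[
\sup_y|k_n(y)-G_n(y)|=O(n^{-2/3})\qquad\text{a.s.}
\]
\end{theorem}

Together these give the main result, Theorem 2.3 of Zhou (2012), with a rate.

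\begin{theorem}\label{main}
If A1 to A5 hold, then $\sup_y|F_n(y)-F_n^\star(y)|=O(n^{-2/3})$ a.s. In particular,
\[
\lim_{n\to\infty}\sqrt n\,\sup_y|F_n(y)-F_n^\star(y)|=0\qquad\text{a.s.}
\]
\end{theorem}

\section{Concluding remarks}

The change of variable explains the constants (\ref{beta}). They are the unique solution of the two linear equations (\ref{match}), which turn the correction to the posterior log density into $r_n(x^3-3x)/6$.

The usual posterior expansion is not needed, but the same proof supplies it. Replacing $\omega_n$ by the identity in the proof of Theorem \ref{post} leaves the correction $(A_nx^3+B_nx)/\sqrt n$, and gives
\[
F_n(y)=\Phi(y)-n^{-1/2}\phi(y)\{A_n(y^2+2)+B_n\}+O(n^{-1})\qquad\text{a.s.},
\]
uniformly in $y$. Thus all three theorems of Zhou (2012) are recovered. We do not claim that the exponent $2/3$ is optimal.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
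\setcounter{lemma}{0}
\section*{Appendix: Proofs of Theorems}

Fix $\theta_0\in(a_0,b_0)$, take $U$ and $M$ from A4 at $\theta_0$, and write $E=E_{\theta_0}$. We first collect the standard consequences of the strong law that we need.

\begin{lemma}\label{lem}
The following hold $P_{\theta_0}$-almost surely.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$ there is $\eta>0$ such that, for large $n$, $L_n(\theta)\le L_n(\theta_0)-\eta$ for all $\theta\in[c,d]$ with $|\theta-\theta_0|\ge\varepsilon$. Hence $\hat\theta_n\to\theta_0$, and $\bar\alpha=L_n'(\hat\theta_n)=0$ for large $n$.
\item[(ii)] $b^2\to I(\theta_0)$, and $L_n'''$ and $L_n^{(4)}$ are bounded near $\theta_0$, uniformly in $n$.
\item[(iii)] $n^{-1}\sum\alpha_j^2\to I(\theta_0)$ and $\sum|u_j|^3=O(n^{-1/2})$.
\end{enumerate}
In particular, $\sqrt n\,r_n$, $A_n$, $B_n$, $\beta_n$ and $\beta_n'$ are $O(1)$.
\end{lemma}

\noindent\textbf{Proof.} (i) This is Wald's argument. As a neighborhood $N$ shrinks to a point $\theta\ne\theta_0$, monotone convergence, Jensen's inequality and A2 give
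\[
E\sup_{s\in N}\ell(X_1,s)\downarrow E\ell(X_1,\theta)<E\ell(X_1,\theta_0).
\]
Cover the compact set $\{\theta\in[c,d]:|\theta-\theta_0|\ge\varepsilon\}$ by finitely many $N$ for which the left side is less than $E\ell(X_1,\theta_0)$. Then apply the strong law to each supremum and to $\ell(X_j,\theta_0)$. It suffices to do this for rational $\varepsilon$.

(ii) For $i=2,3,4$ and $s\in U$,
\[
|L_n^{(i)}(s)-L_n^{(i)}(\theta_0)|\le|s-\theta_0|\,n^{-1}\sum M(X_j).
\]
Apply the strong law to $L_n^{(i)}(\theta_0)$ and to the last average, and use $\hat\theta_n\to\theta_0$.

(iii) For large $n$ we have $|\alpha_j-\ell'(X_j,\theta_0)|\le|\hat\theta_n-\theta_0|M(X_j)$. By Minkowski's inequality and the strong law,
\[
n^{-1}\sum|\alpha_j|^k\to E|\ell'(X_1,\theta_0)|^k<\infty,\qquad k=2,3.
\]
So it remains to check the information identity $E\ell'(X_1,\theta_0)^2=I(\theta_0)$. By A4, the functions $f'=\ell'f$, $f''=\{\ell''+(\ell')^2\}f$ and $f'''=\{\ell'''+3\ell'\ell''+(\ell')^3\}f$ are bounded in $L^1(\mu)$ as the parameter ranges over $U$. Integrating Taylor's formula for $f(x,\theta_0+s)$, with remainder in integral form, gives
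\[
1=1+s\int f'(x,\theta_0)\,d\mu+\frac{s^2}{2}\int f''(x,\theta_0)\,d\mu+O(|s|^3).
\]
Both integrals must vanish, and the vanishing of the second is the identity. \hfill$\Box$

\medskip
From now on we fix a sample sequence for which the lemma holds, and take $n$ large. The constants $C$, and those implied by $O(\cdot)$, may depend on this sequence but not on $n,x,y,t$. Both Theorem \ref{post} and Theorem \ref{weight} come from the inequality
\begin{equation}\label{exp}
|e^{Q+R}-1-Q|\le\big(|R|+|Q+R|^2\big)\max\{1,|e^{Q+R}|\},\qquad Q,R\in\mathbb C,
\end{equation}
which follows from $e^\zeta-1-\zeta=\zeta^2\int_0^1(1-s)e^{s\zeta}\,ds$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{post}.} The density of $F_n$ is proportional to
\[
q_n(y)=e^{n\{L_n(\theta)-L_n(\hat\theta_n)\}}\frac{\nu(\theta)}{\nu(\hat\theta_n)},
\qquad \theta=\hat\theta_n+\frac{y}{b\sqrt n},
\]
taken to be zero if $\theta\notin(a_0,b_0)$. Hence the density of $F_n\circ\omega_n$ is proportional to $p_n(x)=q_n(\omega_n(x))\,\omega_n'(x)$. By Taylor's formula, Lemma \ref{lem} and A5, there is $\delta_0>0$ such that
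\begin{equation}\label{logq}
\log q_n(y)=-\frac{y^2}{2}+\frac{A_ny^3+B_ny}{\sqrt n}+O\Big(\frac{y^2+y^4}{n}\Big),
\qquad|y|\le\delta_0\sqrt n.
\end{equation}

Write $m=1+|x|$. If $\delta>0$ is a small constant and $|x|\le\delta\sqrt n$, then (\ref{omega}) gives $|\omega_n(x)|\le\delta_0\sqrt n$, $\omega_n'(x)\ge1/4$, and
\[
\omega_n(x)=x-\frac{\beta_n+\beta_n'x^2}{\sqrt n}+O\Big(\frac{m^3}{n}\Big),\qquad
\log\omega_n'(x)=-\frac{2\beta_n'x}{\sqrt n}+O\Big(\frac{m^2}{n}\Big).
\]
In particular $\omega_n(x)-x=O(m^2/\sqrt n)=O(m)$. Substituting in (\ref{logq}),
\[
\log p_n(x)=-\frac{x^2}{2}+\frac{(A_n+\beta_n')x^3+(B_n+\beta_n-2\beta_n')x}{\sqrt n}+O\Big(\frac{m^4}{n}\Big).
\]
By (\ref{beta}),
\begin{equation}\label{match}
A_n+\beta_n'=\frac{\sqrt n\,r_n}{6},\qquad B_n+\beta_n-2\beta_n'=-\frac{\sqrt n\,r_n}{2}.
\end{equation}
Thus $p_n(x)=e^{-x^2/2}e^{Q+R}$, with $Q=r_n(x^3-3x)/6$ and $|R|\le Cm^4/n$. After decreasing $\delta$, we have $|Q+R|\le Cm^3/\sqrt n\le(1+x^2)/4$. Now (\ref{exp}) and (\ref{pair}) give
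\begin{equation}\label{local}
|p_n(x)-\sqrt{2\pi}\,G_n'(x)|\le Cn^{-1}m^6e^{-x^2/4},\qquad|x|\le\delta\sqrt n.
\end{equation}

If $|x|>\delta\sqrt n$, then $|\omega_n(x)-\omega_n(0)|\ge\delta\sqrt n/4$, while $\omega_n(0)\to0$. The corresponding $\theta$ therefore stays a fixed distance from $\theta_0$. Changing variables back to $\theta$, and using Lemma \ref{lem}(i) and $L_n(\hat\theta_n)\ge L_n(\theta_0)$, we get
\[
\int_{|x|>\delta\sqrt n}p_n(x)\,dx\le\frac{b\sqrt n}{\nu(\hat\theta_n)}\,e^{-\eta n}.
\]
The integral of $|G_n'|$ over this set is also exponentially small. With (\ref{local}), this shows that $\int|p_n-\sqrt{2\pi}\,G_n'|=O(n^{-1})$. Since $\int G_n'=1$,
\[
F_n(\omega_n(x))=\frac{\int_{-\infty}^xp_n}{\int_{-\infty}^\infty p_n}=G_n(x)+O(n^{-1})
\]
uniformly in $x$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{weight}.} It suffices to treat $|y|\le n^{1/6}$. Indeed $k_n$ is a c.d.f., and $G_n$ is within $O(n^{-1})$ of $0$ on $(-\infty,-n^{1/6}]$ and of $1$ on $[n^{1/6},\infty)$, so monotonicity extends the bound to all $y$.

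Represent the weights as $V_j=Z_j/\sum_lZ_l$, where the $Z_j$ are independent gamma variables with shape $4$ and rate $2$. Put $h=\{n(4n+1)\}^{-1/2}$ and $w_j=u_j-hy$. The event $T_n\le y$ is the event $\sum w_jZ_j\le0$, so
\[
k_n(y)=P^\star\{S\le y\},\qquad S=y+\sum w_jZ_j.
\]
The characteristic function of $S$ is $\psi(t)=e^{ity}\prod_j(1-itw_j/2)^{-4}$. From $\sum u_j=0$, $\sum u_j^2=1$ and Lemma \ref{lem}(iii),
\begin{alignat*}{2}
y+2\sum w_j&=y(1-2nh)&&=O(n^{-2/3}),\\
\sum w_j^2&=1+nh^2y^2&&=1+O(n^{-2/3}),\\
\sum w_j^3&=r_n-3hy-nh^3y^3&&=r_n+O(n^{-2/3}),\\
\sum w_j^4&\le8\Big(\sum|u_j|^3\Big)^{4/3}+8nh^4y^4&&=O(n^{-2/3}).
\end{alignat*}
For all real $s$,
\[
-4\log(1-is/2)=2is-\frac{s^2}{2}+\frac{(is)^3}{6}+O(s^4),
\]
because the fourth derivative of the left side has modulus at most $3/2$. Summing over $s=tw_j$, we obtain, for all real $t$,
\[
\psi(t)=e^{-t^2/2}e^{Q+R},\qquad Q=\frac{r_n}{6}(it)^3,\qquad|R|\le Cn^{-2/3}(|t|+t^4).
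\]
Hence (\ref{exp}) and (\ref{pair}) give
\begin{equation}\label{cf}
|\psi(t)-\gamma_n(t)|\le Cn^{-2/3}(|t|+t^8)\max\{e^{-t^2/2},|\psi(t)|\}.
\end{equation}

For large $n$ every $4w_j^2$ is at most $1$, since $\sum w_j^4\to0$ uniformly in $y$. Bernoulli's inequality then gives $(1+t^2/16)^{4w_j^2}\le1+w_j^2t^2/4$. As $\sum w_j^2\ge1$,
\[
|\psi(t)|=\prod_j(1+w_j^2t^2/4)^{-2}\le(1+t^2/16)^{-8},
\]
and $e^{-t^2/2}$ obeys the same bound. Thus $(\psi(t)-\gamma_n(t))/t$ is integrable. Apply the Fourier inversion formula to the interval $(y',y]$, and let $y'\to-\infty$ using the Riemann--Lebesgue lemma. Together with (\ref{cf}), this yields
\begin{align*}
|k_n(y)-G_n(y)|&\le\frac1{2\pi}\int\frac{|\psi(t)-\gamma_n(t)|}{|t|}\,dt\\
&\le Cn^{-2/3}\int\frac{1+|t|^7}{(1+t^2/16)^8}\,dt=O(n^{-2/3}),
\end{align*}
as required. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}.} Since $\omega_n$ is an increasing bijection, $F_n^\star(\omega_n(x))=k_n(x)$ and
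\[
\sup_y|F_n(y)-F_n^\star(y)|=\sup_x|F_n(\omega_n(x))-k_n(x)|.
\]
By Theorems \ref{post} and \ref{weight}, the right side is $O(n^{-2/3})$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BZ} Bai, Z. D. and Zhao, L. C. (1985). Asymptotic expansions for the distribution of sums of independent random variables. \emph{Science in China} \textbf{A8}: 677--697.

\bibitem{GSJ} Ghosh, J. K., Sinha, B. K. and Joshi, S. N. (1982). Expansions for posterior probability and integrated Bayes risk. \emph{Statistical Decision Theory and Related Topics III}, Vol.\ 1, 403--456. Academic Press.

\bibitem{Hall} Hall, P. (1992). On the removal of skewness by transformation. \emph{J. Roy. Statist. Soc. B} \textbf{54}: 221--228.

\bibitem{J} Johnson, R. A. (1970). Asymptotic expansions associated with posterior distributions. \emph{Ann. Math. Statist.} \textbf{41}: 851--864.

\bibitem{RW} Rzeszut, M. and Wojciechowski, M. (2025). B-splines approximate the Gaussian density and Hermite functions in Schwartz seminorms. arXiv:2507.04507.

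\bibitem{TZ} Tu, D. S. and Zheng, Z. G. (1987). The Edgeworth expansion for the random weighting method. \emph{Chinese J. Appl. Probab. Statist.} \textbf{3}: 340--347.

\bibitem{Wald} Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} \textbf{20}: 595--601.

\bibitem{Webb} Webb, S. (1996). Central slices of the regular simplex. \emph{Geom. Dedicata} \textbf{61}: 19--28.

\bibitem{Weng} Weng, C.-S. (1989). On a second-order asymptotic property of the Bayesian bootstrap mean. \emph{Ann. Statist.} \textbf{17}: 705--710.

\bibitem{WW} Weng, R. C. and Woodroofe, M. (2000). Integrable expansions for posterior distributions for multiparameter exponential families with applications to sequential confidence levels. \emph{Statist. Sinica} \textbf{10}: 693--713.

\bibitem{Yao} Yao, Z. Q. (1988). Independent sum approach of a class of asymptotic expandable distributions. \emph{J. Sys. Sci. \& Math. Scis.} \textbf{8}: 113--126 (in Chinese).

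\bibitem{Zheng} Zheng, Z. G. (1987). Random weighting method. \emph{Acta Math. Appl. Sin.} \textbf{10}: 247--253 (in Chinese).

\bibitem{Zhou} Zhou, Z.-Y. (2012). A random weighting approach for posterior distributions. arXiv:1207.4566.

\end{thebibliography}

\end{document}
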